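# Cut–set inequalities imply all one–row cuts for single commodity – single facility network design

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one–row cut is an inequality that follows from one linear combination of the equations of a mixed–integer program, together with the bounds and the integrality requirements. Gomory, split, group and knapsack cuts of rank one are of this kind. We prove that for single commodity – single facility network design, on any network, the cut–set inequalities with flow terms imply every one–row cut. Hence they describe both the split closure and the aggregation closure. The same holds for the relaxation of a multicommodity – single facility problem across one cut. In both cases one can optimize over the closure in polynomial time if the data are integer and the facility capacity $c$ is fixed. For single source problems with integer data, nonnegative costs, large demands, and no existing capacities or installation limits, the closure removes at least a fraction $1/(2c-2)$ of the integrality gap. Examples on three vertices show that the main theorem does not extend to two rows, two facility types or two commodities.

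**Key words.** network design – cut–set inequalities – split closure – aggregation closure

## 1. Introduction

In *capacitated network design* one buys capacity for the arcs of a network in indivisible units, called facilities, so that given supplies can be shipped to given demands at least total cost. The problem is a *single facility* problem if all units have the same capacity, and a *single commodity* problem if there is one kind of flow. With bounds on the numbers of facilities, the single commodity – single facility model includes constant capacity fixed–charge flow, lot–sizing and facility location.

Cutting planes for these problems come from two sources. The first is the network: one adds up the constraints on one side of a cut and rounds, obtaining a *cut–set inequality*. Throughout, this term includes the versions with flow variables, also known as flow–cut–set inequalities. The second source is general integer programming: one forms an arbitrary linear combination of the equations and derives any inequality valid for that single row. We call these inequalities *one–row cuts*, and the set they define the *aggregation closure*.

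The second source appears to be far richer. Its multipliers are arbitrary real numbers, and a single row can encode an arbitrary integer knapsack problem. We ask how much is lost by using only the cuts of the network. For one commodity and one facility type, nothing is lost.

### Earlier work

Cut–set inequalities go back to Magnanti and Mirchandani [17]. Bienstock and Günlük [4] added outflow terms, and Chopra et al. [8] added inflow terms. Their binary counterparts are the constant capacity flow covers [22]. Atamtürk [2] proves that they describe the convex hull of the single commodity – single facility relaxation across one cut. He extends them to several facility types and commodities, and leaves open the complexity of separating the multicommodity inequalities on a fixed cut; see also [3]. Raack et al. [24] treat undirected and bidirected capacities and show when facets of a cut relaxation are facets for the whole network.

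Split cuts were introduced by Cook et al. [9]. They are equivalent to mixed–integer rounding (MIR) cuts [20], and their separation is $\mathcal{NP}$–hard in general [6]. Solvers choose the rows to aggregate heuristically [18], and Achterberg and Raack [1] obtain good results by aggregating along network cuts. Dash and Günlük [10] and Fukasawa and Goycoolea [11] observe in experiments that other one–row cuts often add little to MIR cuts. Bodur et al. [5] introduce the aggregation closure for packing and covering programs, approximate it within a factor of two, and ask which aggregations matter. For those programs the closure is a polyhedron [23]. Our version keeps the slack variables and allows multipliers of either sign, so it is at least as strong as theirs.

The closest result we know is due to Lindner and Masing [16]. They identify the split closure of the periodic timetabling polytope with a family of inequalities supported on cycles. The statement about split cuts in our Theorem 1 is a counterpart for cuts of a network. The statement about all one–row cuts requires a further argument, which rounds many linear forms simultaneously.

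### Our contributions & outline

In Sect. 2 we prove the main result. For single commodity – single facility problems, the cut–set inequalities describe the split closure and the aggregation closure exactly. The network, the supplies, the existing capacities and the bounds on the facility variables are arbitrary, and capacity may be directed, bidirected or undirected. Thus, for this model, aggregating only along cuts and using only MIR are both without loss. For integer data and fixed facility capacity we also separate over the closure in polynomial time.

In Sect. 3 we allow facility types with arbitrary capacities. The multifacility inequalities of [2] then imply all one–row cuts that use the integrality of only one type.

In Sect. 4 we prove the closure theorem for the single facility relaxation across one cut, with any number of commodities. We also answer the separation question of [2] for one facility type, integer data and fixed capacity. We do not address that question when the capacity is part of the input.

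In Sect. 5 we show that, for single source problems with large integer demands, the closure removes a fraction of the integrality gap that does not depend on the size of the network.

All results concern first closures, and flows are continuous variables throughout. Examples 1–3 mark the limits of the main theorem.

## 2. Single commodity – single facility problems

Let $(V,A)$ be a directed network with supplies $b_i$, $i\in V$, that sum to zero. Arc $a$ has existing capacity $g_a\ge 0$, and each facility adds capacity $c>0$. All data are rational. We write $v(S)=\sum_{a\in S}v_a$. The sets $\delta^+(U)$ and $\delta^-(U)$ consist of the arcs leaving and entering $U$, and $\delta(U)$ is their union. With flows $f$, slacks $s$ and integer facility variables $x$, the constraints are

$$f(\delta^+(i))-f(\delta^-(i))=b_i,\qquad i\in V, \tag{1}$$

$$f_a+s_a-cx_a=g_a,\qquad a\in A, \tag{2}$$

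$$l\le x\le u,\qquad f,s\ge 0. \tag{3}$$

The bounds are nonnegative integers, and $u_a=\infty$ is allowed. Let $P$ be the polyhedron (1)–(3), and let $y=(f,s)$ collect the continuous variables.

A *row* is any real linear combination of the equations. We write it as

$$c\,\pi x+wy=\beta. \tag{4}$$

Its *row set* $R$ consists of all $(x,y)$ with $x$ integer that satisfy (3) and (4). A one–row cut is an inequality valid for some row set. The aggregation closure is

$$P_{\rm agg}=\bigcap_{\text{rows}}\operatorname{conv}(R).$$

The split closure $P_{\rm split}$ is the intersection, over all integer $(\pi,\pi_0)$, of the sets $\operatorname{conv}\{(x,y)\in P:\pi x\le\pi_0\text{ or }\pi x\ge\pi_0+1\}$. We use the same definitions for the models of later sections.

Suppose that $\pi$ in (4) is integer. Let $\eta=\lceil\beta/c\rceil$ and $r=\beta-c\lfloor\beta/c\rfloor$, and let $w^+,w^-\ge0$ be the positive and negative parts of $w$. The *MIR inequality* of the row is

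$$w^+y\ge r(\eta-\pi x). \tag{5}$$

It is trivial if $r=0$. If $r>0$, eliminating $\pi x$ by (4) gives the equivalent form

$$(c-r)\,w^+y+r\,w^-y\ge r(c-r). \tag{6}$$

Negating the row exchanges $w^+$ with $w^-$ and $r$ with $c-r$. So a row and its negative have equivalent MIR inequalities.

Multiply (1) by $\mu_i$ and (2) by $-\alpha_a$, and put $\Delta_a=\mu_i-\mu_j$ for $a=(i,j)$. The resulting row is

$$\sum_{a\in A}\big(c\alpha_ax_a+(\Delta_a-\alpha_a)f_a-\alpha_as_a\big)=\mu b-\alpha g. \tag{7}$$

For $\emptyset\ne U\subsetneq V$ let $A^\pm=\delta^\pm(U)$, and choose $S^\pm\subseteq A^\pm$. The *cut row* of $(U,S^+,S^-)$ is the row with $\mu=\mathbf 1_U$ and $\alpha=\mathbf 1_{S^+}-\mathbf 1_{S^-}$. It has $\beta=b(U)-g(S^+)+g(S^-)$, and its MIR inequality is the *cut–set inequality*

$$f(A^+\setminus S^+)+s(S^-)\ge r\big(\eta-x(S^+)+x(S^-)\big). \tag{8}$$

For $g=0$, substituting $s=cx-f$ gives the form used in [2,8]:

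$$rx(S^+)+f(A^+\setminus S^+)+(c-r)x(S^-)-f(S^-)\ge r\eta .$$

Let $P_{\rm cut}$ be the set of points of $P$ that satisfy all inequalities (8). The next proposition is standard (compare [20]). We include a proof because it is short.

**Proposition 1.** $P_{\rm agg}\subseteq P_{\rm split}\subseteq P_{\rm cut}$.

*Proof.* Let $r>0$. Inequality (5) clearly holds if $\pi x\ge\eta$. If $\pi x\le\eta-1$, then
$$w^+y\ge\beta-c\pi x=r+c(\eta-1-\pi x)\ge r(\eta-\pi x).$$
So (5) is a split cut, which gives the second inclusion.

For the first, write the equations as $Mz=h$, where $z=(x,y)$. Take $\bar z\in P_{\rm agg}$ and an integer $\pi$ such that $\pi\bar x$ has fractional part $\xi>0$. Let $C$ be the polyhedron of all $z^1$ such that $\pi x^1=\lceil\pi\bar x\rceil$ and both $z^1$ and $z^0=(\bar z-\xi z^1)/(1-\xi)$ satisfy (3). Note that $\pi x^0=\lfloor\pi\bar x\rfloor$.

Given any $\lambda$, write $\bar z$ as a convex combination of points in the row set of $\lambda Mz=\lambda h$. Average the points on each side of the split separately, and move the two averages toward $\bar z$ until $\pi x$ equals $\lceil\pi\bar x\rceil$ and $\lfloor\pi\bar x\rfloor$. This gives $z^1\in C$ with $\lambda Mz^1=\lambda h$. Hence no hyperplane strictly separates $h$ from the polyhedron $MC$, and $Mz^1=h$ for some $z^1\in C$. Then $z^0,z^1\in P$, and $\bar z$ lies between them. □

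The reverse inclusions rest on the following lemma. It gives conditions under which the MIR inequalities of several rows imply all valid inequalities for every nonnegative combination of those rows.

**Lemma 1.** *Let $c\pi^kx+w^ky=\beta^k$, $k=1,\dots,m$, be rows such that*

*(a) the matrix with rows $\pi^1,\dots,\pi^m$ is totally unimodular, and*

*(b) no continuous variable has a positive coefficient in one of these rows and a negative coefficient in another.*

*Suppose that $(\bar x,\bar y)$ satisfies (3), these rows and their MIR inequalities. Then $(\bar x,\bar y)\in\operatorname{conv}(R)$ for the row set $R$ of every nonnegative combination of the rows.*

*Proof.* Let $(\pi,w,\beta)=\sum_k\lambda_k(\pi^k,w^k,\beta^k)$ with $\lambda\ge0$. We construct a random point $(X,Y)\in R$ that takes finitely many values and has mean $(\bar x,\bar y)$.

By (a), the polytope
$$\{x:\ \lfloor\bar x\rfloor\le x\le\lceil\bar x\rceil,\quad \lfloor\pi^k\bar x\rfloor\le\pi^kx\le\lceil\pi^k\bar x\rceil\ \text{ for all }k\}$$
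has integer vertices. It contains $\bar x$, so there is a random vertex $X$ with mean $\bar x$. As the bounds are integer, $l\le X\le u$.

Put $D^k=\beta^k-c\pi^kX$. The variable $\pi^kX$ takes at most two consecutive integer values. Therefore $\mathbb E\,(D^k)^+$ is the value at $\pi^k\bar x$ of the function that interpolates $z\mapsto(\beta^k-cz)^+$ linearly between consecutive integers. That is,
$$\mathbb E\,(D^k)^+=\max\{0,\ \beta^k-c\pi^k\bar x,\ r^k(\eta^k-\pi^k\bar x)\}.$$
Each of the three terms is at most $(w^k)^+\bar y$: the first because $\bar y\ge0$, the second by row $k$, and the third by its MIR inequality. Let $D=\beta-c\pi X=\sum_k\lambda_kD^k$. Then
$$\mathbb E\,D^+\le\sum_k\lambda_k\,\mathbb E\,(D^k)^+\le\sum_k\lambda_k(w^k)^+\bar y=w^+\bar y,$$
where the equality follows from (b). Since $\mathbb E\,D=w\bar y$, we obtain
$$\sigma:=w^+\bar y-\mathbb E\,D^+=w^-\bar y-\mathbb E\,D^-\ge0 .$$

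Now define
$$Y_e=\begin{cases}\bar y_e\,(D^++\sigma)/(w^+\bar y)&\text{if }w_e>0,\\ \bar y_e\,(D^-+\sigma)/(w^-\bar y)&\text{if }w_e<0,\\ \bar y_e&\text{if }w_e=0.\end{cases}$$
If $w^+\bar y=0$, then $D^+$, $\sigma$ and all $\bar y_e$ with $w_e>0$ vanish, and we set these $Y_e$ to zero. We do likewise if $w^-\bar y=0$. In all cases $Y\ge0$, $\mathbb E\,Y=\bar y$, and $wY=(D^++\sigma)-(D^-+\sigma)=D$. Hence $(X,Y)\in R$. □

**Theorem 1.** *For the model (1)–(3),*
$$P_{\rm cut}=P_{\rm split}=P_{\rm agg}.$$
*More precisely, let $R$ be the row set of (7). A point of $P$ lies in $\operatorname{conv}(R)$ if it satisfies the cut–set inequalities of the at most $|V|-1$ nontrivial level sets $\{i:\mu_i>\theta\}$.*

*Proof.* By Proposition 1 it suffices to prove the second statement. We decompose (7) into rows to which Lemma 1 applies.

(i) *The decomposition.* Let $\alpha'_a$ be the point nearest to $\alpha_a$ in the closed interval with ends $0$ and $\Delta_a$, and let $\alpha''_a=\alpha_a-\alpha'_a$. For $a=(i,j)$ put $m_a=\min\{\mu_i,\mu_j\}$ and
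$$I_a=[m_a,\ m_a+|\Delta_a|),\qquad J_a=[m_a,\ m_a+|\alpha'_a|)\subseteq I_a.$$
For $\min\mu\le\theta<\max\mu$ let $U_\theta=\{i:\mu_i>\theta\}$. Arc $a$ belongs to $\delta(U_\theta)$ exactly when $\theta\in I_a$. It then leaves $U_\theta$ if $\Delta_a>0$ and enters $U_\theta$ if $\Delta_a<0$. Let $S^+_\theta$ and $S^-_\theta$ be the sets of leaving and entering arcs with $\theta\in J_a$.

Integrate the cut rows of $(U_\theta,S^+_\theta,S^-_\theta)$ over $\theta$. The result is a finite nonnegative combination of cut rows, with multipliers $\mu_i-\min\mu$ and $\alpha'_a$. The shift in $\mu$ has no effect, because the equations (1) sum to $0=0$.

For each arc with $\alpha''_a\ne0$, also take the *arc row*
$$\operatorname{sgn}(\alpha''_a)\,(cx_a-f_a-s_a)=-\operatorname{sgn}(\alpha''_a)\,g_a$$
with weight $|\alpha''_a|$. The weighted cut rows and arc rows add up to (7).

(ii) *Condition (a).* Order the cut rows by $\theta$. The coefficient of $cx_a$ is $\operatorname{sgn}(\Delta_a)$ for $\theta\in J_a$ and zero otherwise. Up to the signs of its columns, this matrix has consecutive ones in every column, so it is totally unimodular. The arc rows append signed unit vectors, which preserves the property.

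(iii) *Condition (b).* In the cut rows, $f_a$ has coefficient $\operatorname{sgn}(\Delta_a)$ for $\theta\in I_a\setminus J_a$, and $s_a$ has coefficient $-\operatorname{sgn}(\Delta_a)$ for $\theta\in J_a$. Their other coefficients are zero. So a conflict could only involve the arc row of $a$, in which both variables have coefficient $-\operatorname{sgn}(\alpha''_a)$. There are three cases.

- If $\Delta_a=0$, neither variable appears in a cut row.
- If $\alpha''_a\Delta_a>0$, then $J_a=I_a$. Only $s_a$ appears in cut rows, and it has the same sign there as in the arc row.
- If $\alpha''_a\Delta_a<0$, then $J_a=\emptyset$. Only $f_a$ appears in cut rows, again with the same sign as in the arc row.

(iv) *The MIR inequalities.* Those of the cut rows hold by assumption. For the row $cx_a-f_a-s_a=-g_a$, inequality (5) reads $0\ge r(\lceil-g_a/c\rceil-x_a)$. This holds because $g_a,x_a\ge0$. The negative of this row has an equivalent MIR inequality.

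Lemma 1 now completes the proof. □

*Remark 1. Hard rows.* The individual sets $\operatorname{conv}(R)$ are not simple. On a star with arcs directed away from the center, we may choose $\alpha=\Delta>0$ freely. The row set then projects onto an arbitrary integer covering knapsack set $c\alpha x\ge\beta$. Theorem 1 describes the intersection of all these hulls without describing any one of them.

*Remark 2. Bidirected and undirected capacities.* In the bidirected model, two opposite arcs share one variable $x_a$. Their intervals $J_a$ have the same left end and carry opposite signs. The merged column is therefore again a signed interval, and Theorem 1 holds with the same proof.

In the undirected model, an edge $a=\{i,j\}$ has the single equation $f_{ij}+f_{ji}+s_a-cx_a=g_a$. Cut rows now have $\mu=\mathbf 1_U$, any $\alpha_a\in\{0,\pm1\}$ on the cut, and $\alpha_a=0$ elsewhere; compare [24]. Theorem 1 holds for their MIR inequalities. To see this, name the ends so that $\Delta_a=\mu_i-\mu_j\ge0$. Let $\alpha'_a$ be the point of $[-\Delta_a,\Delta_a]$ nearest to $\alpha_a$. Use the multiplier $\varepsilon=\operatorname{sgn}(\alpha'_a)$ on $J_a$ and $\varepsilon=0$ on $I_a\setminus J_a$. The coefficients of $(f_{ij},f_{ji},s_a)$ are $(1-\varepsilon,-1-\varepsilon,-\varepsilon)$, so the cut rows do not conflict. If $\alpha''_a>0$ these coefficients equal $(0,-2,-1)$ throughout $I_a$, and if $\alpha''_a<0$ they equal $(2,0,1)$. In both cases they agree in sign with the arc row. Steps (ii) and (iv) are unchanged.

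Theorem 1 also applies to uncapacitated fixed–charge flow, where $c$ is a "big $M$". There it shows that the classical multicommodity reformulation (see [25]) is at least as strong as all one–row cuts of the original model together.

**Corollary 1.** *Let $g=0$, let $o$ be the only vertex with positive supply, and let $b_o\le c$. Suppose that $l\le x\le u$ and $f=\sum_{k\ne o}f^k$, where $f^k$ is a flow of value $-b_k$ from $o$ to $k$ with $0\le f^k\le-b_kx$. Then $(x,f,cx-f)\in P_{\rm agg}$.*

*Proof.* The point is in $P$, so it suffices to verify (8). Negating the cut row if necessary, assume $o\in U$. The inequality is trivial unless $r=b(U)\in(0,c)$, and then $\eta=1$. Let $f'=\sum_{k\notin U}f^k$. We have $f'\le rx$, $f-f'\le(c-r)x$ and $f'(A^+)-f'(A^-)=r$. Hence
$$f(A^+\setminus S^+)\ge r+f'(S^-)-rx(S^+),\qquad s(S^-)\ge rx(S^-)-f'(S^-).$$
The sum of these two inequalities is (8). □

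*Example 1. Two rows give more.* Take the directed triangle with arcs $12$, $23$, $31$, and let $g=l=0$ and $u=\infty$. Examples 2 and 3 use the same setting. Let $c=3$ and $b=(1,1,-2)$. Consider the point with $f=(3,4,2)$, all slacks equal to $2/3$, and $x=(f+s)/3$.

Up to complementation every $U$ is a singleton, and $r=1$. The leaving arc contributes at least $\min\{2f_a,s_a\}=2/3$ to the left side of (6). The entering arc contributes at least $\min\{f_a,2s_a\}=4/3$. So the point lies in $P_{\rm cut}$.

On the other hand, the cut rows of $\{1\}$ and $\{2\}$ with $S^\pm=A^\pm$ force $s_{31}-s_{12}\equiv s_{12}-s_{23}\equiv1\pmod 3$ when $x$ is integer. Together they imply $s(A)\ge3$, an inequality of mixing type [14]. The point has $s(A)=2$.

### Separation

We first rewrite the equations so that each continuous variable appears exactly twice:
$$f(\delta^+(i))+s(\delta^-(i))-cx(\delta^-(i))=\gamma_i:=b_i+g(\delta^-(i)),\qquad i\in V,$$
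$$cx_a-f_a-s_a=\gamma_a:=-g_a,\qquad a\in A.$$
Let $H$ be the directed graph on $N=V\cup A$ that has, for each $a=(i,j)$, an edge $(i,a)$ representing $f_a$ and an edge $(j,a)$ representing $s_a$. Note that $\gamma(N)=0$. Summing the equations of a set $W\subseteq N$ gives a row with integer $\pi$. By (6), its MIR inequality is

$$(c-r)\,y(\delta_H^+(W))+r\,y(\delta_H^-(W))\ge r(c-r),\qquad r=\gamma(W)\bmod c. \tag{9}$$

This row has multipliers $\mu=\mathbf 1_{W\cap V}$ and $\alpha_a=\mathbf 1_W(a)-\mathbf 1_W(j)$, so every cut row arises in this way. Conversely, if a point of $P$ violates (9), then the decomposition in the proof of Theorem 1 exhibits a violated inequality (8) with $U=W\cap V$. It therefore suffices to separate (9). For a given $r$, its left side is a directed cut function with nonnegative capacities.

Call $W$ *unbalanced* if $\gamma(W)$ is not a multiple of $c$. Call a forest $F$ *balanced* if no component of $(N,F)$ is unbalanced. The next lemma holds for any undirected graph on $N$ and combines two known results.

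**Lemma 2.** *Let $c$ and $\gamma$ be integer, with $\gamma(N)=0$. Let $\bar y\ge0$ be rational edge weights with $\bar y(\delta(W))\ge1$ for all unbalanced $W$. Then one can compute in polynomial time a convex combination of incidence vectors of balanced forests that is at most $2\bar y$.*

*Proof.* The sets that are not unbalanced include $N$ and are closed under complements and disjoint unions. So the indicator of the unbalanced sets is a proper function in the sense of Goemans and Williamson [12]. For any nonnegative costs, their algorithm finds a balanced forest whose cost is at most twice the minimum over $\{y\ge0: y(\delta(W))\ge1\text{ for all unbalanced }W\}$. Carr and Vempala [7] show that such an algorithm yields, in polynomial time and for any feasible $\bar y$, a convex combination of integer solutions dominated by $2\bar y$. □

**Theorem 2.** *Given a rational point of $P$, one can find a violated cut–set inequality, or conclude that the point lies in $P_{\rm agg}$,*

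*(i) with at most $2^p$ minimum cut computations, if only $p$ of the numbers $\gamma_v$, $v\in N$, are not multiples of $c$;*

*(ii) in time $|N|^{O(c)}$ times a polynomial in the input size, if $c$, $b$ and $g$ are integer.*

*Consequently, a linear function can be optimized over $P_{\rm split}=P_{\rm agg}$ in polynomial time if $p$ is fixed, or if the data are integer and $c$ is fixed.*

*Proof.* For (i), enumerate the intersection of $W$ with the $p$ exceptional vertices. This fixes $r$, and one minimum cut computation minimizes the left side of (9).

For (ii) we may assume $c\ge2$. Let $\bar y$ be the continuous part of the point. As in [21], compute a Gomory–Hu tree of $H$ with capacities $\bar y$, ignoring directions. Suppose that one of its fundamental cuts $W$ is unbalanced and has $\bar y(\delta_H(W))<1$. Then the left side of (9) is less than $\max\{r,c-r\}\le r(c-r)$, and we are done.

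Otherwise the hypothesis of Lemma 2 holds. Indeed, for any $W$, the vector $\mathbf 1_W$ is an integer combination of $\mathbf 1_N$ and the indicators of the fundamental cuts of the tree edges that cross $W$. If $W$ is unbalanced, so is one of these fundamental cuts. That cut is a minimum cut between two vertices separated by $W$, so $\bar y(\delta_H(W))\ge1$.

Compute the forests of Lemma 2. If $W$ violates (9), then
$$\bar y(\delta_H(W))<\frac{r(c-r)}{\min\{r,c-r\}}\le c-1 .$$
By averaging, one of the forests has at most $2c-3$ edges in $\delta_H(W)$.

Enumerate the forest $F$, the set $L=F\cap\delta_H(W)$, and, for each edge of $L$, the end that lies in $W$. There are $|N|^{O(c)}$ choices per forest. A consistent choice determines $W$ on every component of $F$ that meets $L$. Every other component lies wholly inside or outside $W$ and contributes a multiple of $c$ to $\gamma(W)$. Thus all sets compatible with the choice have the same $r$. After contracting those other components, one minimum cut computation finds the compatible set with the smallest left side in (9).

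The last statement follows from the equivalence of separation and optimization [13]. □

The idea of enumerating the few edges in which a cut meets a tree of a packing is taken from minimum cut algorithms such as Karger's [15]. For prime powers $c$, part (ii) can also be deduced from (9) and the work of Nägele et al. [19].

With one source, one sink and $g=0$, part (i) and the symmetry of (9) show that a single minimum cut computation separates over the whole closure. In [2] the choice of the cut in this case is posed as a maximum cut problem. Using flow conservation to pass to (6) makes it a minimum cut problem.

## 3. Single commodity – multifacility problems

We now allow facility types $t\in T$ with arbitrary capacities $c^t>0$. Constraints (2) and (3) become

$$f_a+s_a-\sum_{t\in T}c^tx^t_a=0\quad(a\in A),\qquad x,f,s\ge0. \tag{10}$$

Fix a type $\tau$ and put $c=c^\tau$. For a set $U$ with $b(U)>0$, define $r$ and $\eta$ from $\beta=b(U)$ as before. The multifacility cut–set inequality of [2] is

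$$\sum_{t\in T}\phi^+(c^t)x^t(S^+)+f(A^+\setminus S^+)+\sum_{t\in T}\phi^-(c^t)x^t(S^-)-f(S^-)\ge r\eta, \tag{11}$$

where, with $k=\lfloor z/c\rfloor$,
$$\phi^+(z)=\min\{z-k(c-r),\,(k+1)r\},\qquad \phi^-(z)=\min\{z-kr,\,(k+1)(c-r)\}.$$

**Theorem 3.** *A point that satisfies (1), (10) and all inequalities (11) for type $\tau$ lies in the aggregation closure of the model in which only $x^\tau$ is required to be integer. In particular, it satisfies every split cut whose disjunction involves only $x^\tau$.*

*Proof.* Count the variables $x^t$, $t\ne\tau$, among the continuous ones, and repeat the proof of Theorem 1. In every row the coefficient of $x^t_a$ is $-c^t$ times that of $s_a$, so step (iii) covers the new variables. The arc rows have $\beta=0$, so their MIR inequalities are trivial.

It remains to check the MIR inequalities of the cut rows. They are trivial if $b(U)=0$, and by symmetry we may assume $b(U)>0$. We have $\phi^+(c)=r$ and $\phi^-(c)=c-r$. After eliminating $s$, the MIR inequality is therefore (11) with $\phi^\pm(c^t)$ replaced by $c^t$ for $t\ne\tau$. Since $\phi^\pm(z)\le z$, it follows from (11). The statement on split cuts follows as in Proposition 1. □

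The restriction to one integer type cannot be dropped, even if (11) is replaced by the full convex hull of the relaxation across each cut.

*Example 2.* On the triangle, let $c^1=2$, $c^2=3$ and $b=(2,0,-2)$. Consider $f=(3,3,1)$ with $x^1_{12}=3/2$, $x^2_{23}=x^1_{31}=1$, and all other facility variables zero. Its restriction to each cut is a convex combination of integer solutions of that cut's relaxation:

- Across $\{3\}$ it is integer.
- Across $\{1\}$ it is the average of the solutions with $(x^1_{12},f_{12},f_{31})=(1,2,0)$ and $(2,4,2)$.
- Across $\{2\}$ it is the average of zero and the solution $(x^1_{12},x^2_{23},f_{12},f_{23})=(3,2,6,6)$.

Flow conservation gives $3f_{12}-2f_{23}-f_{31}=2$, and hence the row
$$6(x^1_{12}-x^2_{23})+9x^2_{12}-4x^1_{23}-3s_{12}+2s_{23}-f_{31}=2 .$$
At our point the nonnegative variables $x^2_{12}$, $x^1_{23}$, $s_{12}$, $s_{23}$ vanish. Every point of the row set where they vanish has $x^1_{12}-x^2_{23}\ge1$. Our point has $x^1_{12}-x^2_{23}=1/2$, so it is not in the aggregation closure.

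## 4. Multicommodity – single facility problems

We return to one facility type and fix a cut, with arc set $A=A^+\cup A^-$. Commodity $k\in K$ has net supply $b^k$, of either sign, across the cut. The relaxation is

$$f^k(A^+)-f^k(A^-)=b^k,\qquad k\in K, \tag{12}$$

$$\sum_{k\in K}f^k_a+s_a-cx_a=g_a,\qquad a\in A, \tag{13}$$

with the bounds (3). For $Q\subseteq K$ write $f_Q=\sum_{k\in Q}f^k$. Given $S^\pm\subseteq A^\pm$, define $r$ and $\eta$ from $\beta=\sum_{k\in Q}b^k-g(S^+)+g(S^-)$. The multicommodity cut–set inequality is

$$f_Q(A^+\setminus S^+)+f_{K\setminus Q}(S^-)+s(S^-)\ge r\big(\eta-x(S^+)+x(S^-)\big). \tag{14}$$

For $g=0$ this is the single facility case of the multicommodity inequality of [2]. Optimizing over the integer hull of this relaxation is $\mathcal{NP}$–hard [2]. Its first closures nevertheless have an explicit description.

**Theorem 4.** *The split closure and the aggregation closure of (12), (13), (3) are both obtained by adding the inequalities (14).*

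*Proof.* Let $N=K\cup A\cup\{0\}$. Assign (12) to $k\in K$, the negative of (13) to $a\in A^+$, and (13) itself to $a\in A^-$. Assign to $0$ the negative of the sum of all these equations. Each of $f^k_a$, $s_a$ and $cx_a$ now has coefficient $+1$ in one equation, $-1$ in another, and zero elsewhere.

The sum of the equations of $W=Q\cup S^+\cup S^-$ has MIR inequality (14). The sum over a set containing $0$ is the negative of the sum over its complement. So the inequalities (14) are the MIR inequalities of all such sums. In particular, they are split cuts.

Consider a row with multipliers $\mu\in\mathbb R^N$. It is the integral, over $\min\mu\le\theta<\max\mu$, of the sums over the level sets $\{v:\mu_v>\theta\}$. In these sums the coefficient of each of $f^k_a$, $s_a$ and $cx_a$ is a fixed sign on an interval of values of $\theta$, and zero elsewhere. This gives both conditions of Lemma 1. Hence every point of the linear relaxation that satisfies (14) lies in the aggregation closure. As in Proposition 1, that closure is contained in the split closure. □

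### Separation

The equations in the last proof define a directed graph $H$ on $N$. For $a\in A^+$ it has edges $(k,a)$ representing $f^k_a$ and an edge $(0,a)$ representing $s_a$. For $a\in A^-$ these edges are reversed. Let $\gamma$ be the vector of right sides. Then the inequalities (14) are exactly the inequalities (9), and the proof of Theorem 2 applies unchanged.

**Corollary 2.** *Let $c$, the $b^k$ and $g$ be integer. For a rational point satisfying (12), (13) and (3), the inequalities (14) can be separated over all $Q$, $S^+$ and $S^-$ simultaneously in time $(|A|+|K|)^{O(c)}$ times a polynomial in the input size. For fixed $c$, one can optimize over the closure in Theorem 4 in polynomial time.*

Theorem 1 has one commodity and many vertices, whereas Theorem 4 has many commodities and, in effect, two vertices. The two cannot be combined, because a row may use a different cut for each commodity.

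*Example 3.* On the triangle, let $c=3$. Commodity 1 sends two units from vertex 1 to vertex 3, and commodity 2 sends two units from vertex 3 to vertex 2. Consider
$$f^1=(2,2,0),\qquad f^2=(2,0,2),\qquad x=(4/3,2,2).$$
The point is integer across $\{3\}$. Across $\{1\}$ it is the combination, with weights $2/3$ and $1/3$, of the solutions obtained by setting $(x_{12},f^2_{12},f^2_{31})$ to $(1,1,1)$ and to $(2,4,4)$. The same values for $(x_{12},f^1_{12},f^1_{23})$ work across $\{2\}$. So the point satisfies every inequality valid for the relaxation across any one cut. However, it violates the one–row cut $x_{12}\ge2$, which follows from the row
$$3x_{12}-s_{12}-f^1_{31}-f^2_{23}=4 .$$

## 5. Strength of the closure

Finally we bound the share of the integrality gap that the closure removes in the model (1)–(3). For an objective $dx+qf$, let $z_{LP}$, $z_{\rm cut}$ and $z_{IP}$ be the minima over $P$, over $P_{\rm cut}$, and over the points of $P$ with $x$ integer. When demands are large, the ratio $z_{IP}/z_{LP}$ says little about the cuts, so we compare differences.

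**Theorem 5.** *Let $c\ge2$ and $b$ be integer, and let $g=l=0$, $u=\infty$ and $d,q\ge0$. Suppose that every vertex can be reached from a source $o$, and that every $i\ne o$ has demand $-b_i\ge(c-1)|\delta^-(i)|$. Then*
$$z_{\rm cut}-z_{LP}\ \ge\ \frac{z_{IP}-z_{LP}}{2(c-1)} .$$

*Proof.* Let $\nu_i$ be the distance from $o$ to $i$ under the lengths $q_a+d_a/c$, and fix a shortest path tree. For $a=(i,j)$ put $\bar q_a=q_a+d_a/c+\nu_i-\nu_j$. These numbers are nonnegative and vanish on the tree. By (1) and (2), every point of $P$ has cost

$$-\nu b+\sum_{a\in A}\Big(\bar q_af_a+\frac{d_a}{c}s_a\Big). \tag{15}$$

Routing on the tree with zero slack shows that $z_{LP}=-\nu b$.

Let $(\bar x,\bar f,\bar s)$ be optimal over $P_{\rm cut}$. Put $\hat y_a=\min\{\bar f_a,\bar s_a\}$ and $\omega_a=\bar q_a+d_a/c$. By (15), $\omega\hat y\le z_{\rm cut}-z_{LP}$.

Suppose that $b(U)$ is not a multiple of $c$, and let $S^\pm$ consist of the arcs of $A^\pm$ with $\bar s_a\le\bar f_a$. Then (6) gives
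$$\max\{r,c-r\}\,\hat y(\delta(U))\ge r(c-r),$$
so $\hat y(\delta(U))\ge1$. Apply Lemma 2 to the network, with $\gamma=b$ and weights $\hat y$. By averaging, there is a balanced forest $F$ with $\omega(F)\le2\omega\hat y$.

For $a\in F$ let $\rho_a\in\{0,\dots,c-1\}$ be the residue modulo $c$ of the total supply in the component of $F\setminus\{a\}$ that contains the tail of $a$. Set $\rho_a=0$ for $a\notin F$. As $F$ is balanced, the flow $\rho$ satisfies (1) modulo $c$. The demand that remains at $i\ne o$ after sending $\rho$ is therefore a multiple of $c$. It is nonnegative, because at most $(c-1)|\delta^-(i)|$ units have entered $i$.

Send the remaining demands from $o$ along the tree, let $f$ be the total flow, and put $x=\lceil f/c\rceil$. This is an integer solution. It has $\bar q_af_a=\bar q_a\rho_a$ for all arcs, $s_a=0$ outside $F$, and $s_a\le c-1$ on $F$. By (15),
$$z_{IP}-z_{LP}\le(c-1)\,\omega(F)\le2(c-1)(z_{\rm cut}-z_{LP}). \qquad\square$$

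By Theorems 1 and 2, $z_{\rm cut}$ is the best bound obtainable from one–row cuts of the formulation, and for integer data and fixed $c$ it can be computed in polynomial time. We do not know whether the factor in Theorem 5 has the best possible order of growth in $c$.

## References

1. Achterberg, T., Raack, C. (2010): The MCF-separator: detecting and exploiting multi-commodity flow structures in MIPs. Math. Program. Comput. **2**, 125–165
2. Atamtürk, A. (2002): On capacitated network design cut–set polyhedra. Math. Program. **92**, 425–437
3. Atamtürk, A., Günlük, O. (2017): Multi-commodity multi-facility network design. arXiv:1707.03810
4. Bienstock, D., Günlük, O. (1996): Capacitated network design – Polyhedral structure and computation. INFORMS J. Comput. **8**, 243–259
5. Bodur, M., Del Pia, A., Dey, S.S., Molinaro, M., Pokutta, S. (2018): Aggregation-based cutting-planes for packing and covering integer programs. Math. Program. **171**, 331–359
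6. Caprara, A., Letchford, A.N. (2003): On the separation of split cuts and related inequalities. Math. Program. **94**, 279–294
7. Carr, R., Vempala, S. (2002): Randomized metarounding. Random Struct. Algorithms **20**, 343–352
8. Chopra, S., Gilboa, I., Sastry, S.T. (1998): Source sink flows with capacity installation in batches. Discrete Appl. Math. **85**, 165–192
9. Cook, W., Kannan, R., Schrijver, A. (1990): Chvátal closures for mixed integer programming problems. Math. Program. **47**, 155–174
10. Dash, S., Günlük, O. (2008): On the strength of Gomory mixed-integer cuts as group cuts. Math. Program. **115**, 387–407
11. Fukasawa, R., Goycoolea, M. (2011): On the exact separation of mixed integer knapsack cuts. Math. Program. **128**, 19–41
12. Goemans, M.X., Williamson, D.P. (1995): A general approximation technique for constrained forest problems. SIAM J. Comput. **24**, 296–317
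13. Grötschel, M., Lovász, L., Schrijver, A. (1988): Geometric Algorithms and Combinatorial Optimization. Springer
14. Günlük, O., Pochet, Y. (2001): Mixing mixed-integer inequalities. Math. Program. **90**, 429–457
15. Karger, D.R. (2000): Minimum cuts in near-linear time. J. ACM **47**, 46–76
16. Lindner, N., Masing, B. (2023): On the split closure of the periodic timetabling polytope. arXiv:2306.02746
17. Magnanti, T.L., Mirchandani, P. (1993): Shortest paths, single origin-destination network design, and associated polyhedra. Networks **23**, 103–121
18. Marchand, H., Wolsey, L.A. (2001): Aggregation and mixed integer rounding to solve MIPs. Oper. Res. **49**, 363–371
19. Nägele, M., Sudakov, B., Zenklusen, R. (2019): Submodular minimization under congruency constraints. Combinatorica **39**, 1351–1386
20. Nemhauser, G.L., Wolsey, L.A. (1990): A recursive procedure to generate all cuts for 0–1 mixed integer programs. Math. Program. **46**, 379–390
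21. Padberg, M.W., Rao, M.R. (1982): Odd minimum cut-sets and b-matchings. Math. Oper. Res. **7**, 67–80
22. Padberg, M.W., Van Roy, T.J., Wolsey, L.A. (1985): Valid linear inequalities for fixed charge problems. Oper. Res. **33**, 842–861
23. Pashkovich, K., Poirrier, L., Pulyassary, H. (2019): The aggregation closure is polyhedral for packing and covering integer programs. arXiv:1910.03404
24. Raack, C., Koster, A.M.C.A., Orlowski, S., Wessäly, R. (2011): On cut-based inequalities for capacitated network design polyhedra. Networks **57**, 141–156
25. Rardin, R.L., Wolsey, L.A. (1993): Valid inequalities and projecting the multicommodity extended formulation for uncapacitated fixed charge network flow problems. Eur. J. Oper. Res. **71**, 95–109
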